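# Equitable Transport without a Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable and Optimal Transport (EOT) spreads a transport task over $N$ days so that the largest daily cost is minimal. It requires all daily costs to be known in advance. We ask what this forecast is worth when the costs are i.i.d. and revealed one day at a time. For positive smooth costs and arbitrary marginals in dimension $d\le 3$, the best online plan exceeds the expected EOT cost by a factor of at most $1+(2\sigma+o(1))/\sqrt N$, where $\sigma$ is the standard deviation of the dual weight of a day. When this weight is unique, the constant $2\sigma$ is exact, and a forecast of $o(N)$ days does not lower it. It is reached by planning to finish one standard deviation early and never lowering the daily budget. We deduce a sharp prophet inequality, and show that the $1/\sqrt N$ bound fails in every dimension $d\ge5$.

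## 1 Introduction

Scetbon, Meunier, Atif and Cuturi [1] introduced EOT to share a transport task among agents with different costs. In their main numerical application, Sequential Optimal Transport, the agents are days. Goods must be moved within $N$ days, the cost of a route depends on the wind, and one minimizes the most expensive day. The optimal plan spends the same amount every day, and it uses the wind of all $N$ days to find that amount.

*How much is lost if one only sees the weather of the current day?* A planner without a forecast can make two mistakes. Spending too much on one day cannot be undone, because only the maximum counts. Spending too little creates a backlog, which must be cleared over fewer and fewer days. In addition, both marginals must be met exactly on the last day.

We show that, to leading order, the answer depends on the marginals, the geometry and the law of the costs through a single number. The dual of EOT gives each agent a weight $\lambda_i$. With random costs this weight becomes a random variable of mean one, and the relative value of the forecast is twice its standard deviation divided by $\sqrt N$.

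**Contributions.**

- In Section 3, we define online EOT and determine its gap to the clairvoyant problem, including the constant, for $d\le3$. We show that the gap can have a larger order when $d\ge5$.
- In Section 4, we reduce the problem to a Brownian control problem and derive an asymptotically optimal algorithm.
- In Section 5, we obtain a sharp prophet inequality and apply our results to the wind model of [1].

## 2 Related Work

**Equitable transport.** Duality for EOT was proved in [1]. Huang, Ma and Lai [2] analyzed the convergence of its entropic algorithm, and Lau, Ma and Uribe [3] gave a decentralized one. All costs are fixed beforehand in these works. We know of no study of the online problem.

**Online allocation.** For concave functions of an average outcome, Agrawal and Devanur [4] obtain relative losses of order $N^{-1/2}$. For additive objectives the relative loss is often $O(1/N)$ or $O(\log N/N)$ [5, 6]. A maximum over time belongs to neither class.

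The closest work we know is on sequential fair allocation. Sinclair, Jain, Banerjee and Yu [7] consider finitely many resources. They show that the distance to the allocation that is fair in hindsight has order $N^{-1/2}$, up to logarithms. Manshadi, Niazadeh and Rodilitz [8] give tight worst-case guarantees for the minimum fill rate of one resource under correlated demands. Here we find the exact asymptotic constant of each instance, and we allow a continuum of resources coupled by transport.

**Singular control.** Spending that never decreases appears in Dybvig's ratchet model [9]. Our limit problem is a one-sided relative of the spaceship problem of Bather and Chernoff [10], in which corrections become more expensive as the target approaches. Square-root boundaries and self-similar solutions of the heat equation go back to that work. We claim no novelty for this ingredient, and we verify directly what we need.

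**Statistical optimal transport.** Combining semiconcavity of the potentials with Bronshtein's entropy bound [11] is a standard technique. It gives limit laws for empirical transport costs in dimension at most three [12], and we use it in the same way.

## 3 Online Equitable Transport

**Notations.** Let $\mathcal X=\mathcal Y=[0,1]^d$, with probability measures $\mu$ and $\nu$. As in [1], $\Gamma^N_{\mu,\nu}$ is the set of $N$-tuples of positive measures on $\mathcal X\times\mathcal Y$ whose sum has marginals $\mu,\nu$.

A *task* $z=(\mu',\nu')$ is a pair of positive measures with a common mass $|z|$. For a positive measure $\pi$ on $\mathcal X\times\mathcal Y$, the task $\bar\pi$ is its pair of marginals. For $p=(f,g)$ we write $\langle p,z\rangle=\int f\,d\mu'+\int g\,d\nu'$ and $(f\oplus g)(x,y)=f(x)+g(y)$.

Fix $0<a\le A$. Let $\mathcal C$ be the set of costs $c:\mathcal X\times\mathcal Y\to[a,A]$ that are $A$-Lipschitz and $A$-semiconcave, meaning that $c-\frac A2|\cdot|^2$ is concave. Throughout, $c,c_1,c_2,\dots$ are i.i.d. in $\mathcal C$ with a known law. This covers costs that are bounded in $C^2$ and bounded away from zero. By smooth interpolation, it also covers finitely supported marginals with any random cost matrix whose entries are bounded above and away from zero.

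### 3.1 Primal Formulation

The *peak* of a plan $\gamma\in\Gamma^N_{\mu,\nu}$ is $\max_t\int c_t\,d\gamma_t$. Its minimum is $\mathrm{EOT}_{(c_1,\dots,c_N)}(\mu,\nu)$.

**Definition 1 (Online EOT).** For an integer $h\ge0$, let
$$\mathrm{Off}_N:=\mathbb E\,\mathrm{EOT}_{(c_1,\dots,c_N)}(\mu,\nu),\qquad \mathrm{On}_{N,h}:=\inf_\gamma\ \mathbb E\max_{t\le N}\int c_t\,d\gamma_t .$$
The infimum is over random $\gamma\in\Gamma^N_{\mu,\nu}$ such that each $\gamma_t$ is a measurable function of $c_1,\dots,c_{t+h}$.

Thus $h$ is the length of the forecast, and $\mathrm{Off}_N\le\mathrm{On}_{N,h}\le\mathrm{On}_{N,0}$. Plans with $h=0$ are called *online*.

### 3.2 Dual Formulation

The dual constraints of EOT are $f\oplus g\le\lambda_ic_i$, with $(\lambda_i)$ in the simplex [1, Theorem 1]. For a continuous pair $p=(f,g)$, the least admissible weight for the cost $c$ is
$$\lambda_p(c):=\max_{x,y}\frac{(f(x)+g(y))^+}{c(x,y)}.$$
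Every positive measure $\pi$ satisfies
$$\langle p,\bar\pi\rangle\le\lambda_p(c)\int c\,d\pi. \tag{1}$$
So $\lambda_p(c)$ measures the work that one unit of money buys on that day. Replacing the simplex by a constraint on the mean, we set
$$G(z):=\sup\{\langle p,z\rangle:\ \mathbb E\lambda_p(c)\le1\},\qquad V:=G(\mu,\nu).$$
Let $\Lambda$ be the set of weights $\lambda_p$, up to almost sure equality, for which $p$ attains $V$. Define
$$\sigma^2:=\max_{\lambda\in\Lambda}\operatorname{Var}\lambda(c).$$
The next proposition collects the basic properties of this problem. It is proved in Appendix A.2.

**Proposition 1.**

1. We have $a|z|\le G(z)\le A|z|$. The suprema defining $G$ and $\sigma$ are attained, and every $\lambda\in\Lambda$ has mean one.
2. Every finitely supported task $z$ has a *rule*: a measurable map $c\mapsto\pi(c)\ge0$ with $\int c\,d\pi(c)\le G(z)$ and $\mathbb E\bar\pi(c)=z$.
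3. The set $\Lambda$ is a singleton in each of the following cases.
   - (a) The marginals have fixed finite supports, and their weights lie outside a Lebesgue-null set.
   - (b) The marginals are arbitrary and $c=c_w$, where the random vector $w$ has compact convex support and $\nabla_wc_w(x,y)$ exists and is jointly continuous.

### 3.3 The Value of a Forecast

We can now state the main result, whose proof is in Appendix A.5.

**Theorem 1 (Value of a forecast).** Let $d\le3$. Then
$$\frac{\mathrm{On}_{N,0}}{\mathrm{Off}_N}\le1+\frac{2\sigma+o(1)}{\sqrt N}.$$
If $\Lambda$ is a singleton, equality holds. More precisely, for every sequence $h=o(N)$,
$$\mathrm{Off}_N=\frac VN\Big(1+\frac{o(1)}{\sqrt N}\Big),\qquad \mathrm{On}_{N,h}=\frac VN\Big(1+\frac{2\sigma+o(1)}{\sqrt N}\Big).$$

The theorem needs no regularity of $\mu$ and $\nu$, and no uniqueness of optimal plans or potentials. It also shows that a forecast can help at this order only if it covers a positive fraction of the whole horizon.

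### 3.4 The Role of the Dimension

In high dimension, choosing *which* goods to move today can be a more expensive decision than choosing *how much* to spend. Appendix A.6 gives an example.

**Theorem 2 (Failure in high dimension).** For every $d\ge5$ there are marginals, a law of smooth costs in $\mathcal C$ (for suitable $a,A$), and $\kappa>0$ such that, for all large $N$,
$$\frac{\mathrm{On}_{N,0}}{\mathrm{Off}_N}\ge1+\frac{\kappa}{N^{2/d}\log^2N}.$$

**Remark 1.** We do not settle the case $d=4$. When $\Lambda$ is not a singleton, we do not identify the exact constant.

## 4 Brownian Relaxation

### 4.1 The One-Sigma Rule

We begin with a heuristic. Suppose that $\Lambda=\{\lambda\}$ and that day $uN$ has budget $\frac VN(1+\beta_u/\sqrt N)$. We may take $\beta$ nondecreasing, since only the peak counts. By (1), finishing the task requires approximately $\int_0^1\beta_u\,du\ge W_1$, where $W$ is the Brownian limit of $N^{-1/2}\sum_{t\le uN}(1-\lambda(c_t))$. One should therefore minimize $\mathbb E\beta_1$ under this constraint.

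To allow several weights, let $W$ be a centered Brownian motion in $\mathbb R^m$, with arbitrary correlations and $\operatorname{Var}W^i_1\le\sigma^2$. Put $H(w)=\max_iw^i$ and $M_u=\mathbb E[H(W_1)\mid W_s,\ s\le u]$. For $u<1$ define
$$K_u:=\max_{s\le u}\big(M_s+\sigma\sqrt{1-s}\big),\qquad \beta_u:=K_0+\int_0^u\frac{dK_s}{1-s}. \tag{2}$$
The following properties are proved in Appendix A.3.

**Proposition 2 (One-sigma rule).** For all $u<1$,
$$\int_0^u\beta_s\,ds+(1-u)\beta_u=K_u\ge M_u+\sigma\sqrt{1-u},\qquad \mathbb E\beta_u\le\mathbb EH(W_1)+2\sigma .$$

Here $K_u$ is the total spending obtained by keeping the current budget until the end. The rule raises the budget just enough to keep this total one standard deviation above the expected need. Of the cost $2\sigma$, one $\sigma$ is the initial margin and the other pays for later raises.

### 4.2 Proposed Algorithm

We now turn a Brownian control into a plan with the exact marginals. Fix $\eta\in(0,\frac12)$ and $\lambda^1,\dots,\lambda^m\in\Lambda$, and let $T=\lfloor(1-\eta)N\rfloor$. Let $W^N$ be the piecewise linear path with
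$$W^{N,i}_{t/N}=N^{-1/2}\sum_{s\le t}(1-\lambda^i(c_s))\qquad(0\le t\le T),$$
kept constant after time $T/N$. Let $W$ be the Brownian motion with the covariance of $(\lambda^i(c))_i$.

A *control* is a map $\Phi:C([0,1-\eta];\mathbb R^m)\to C([0,1-\eta];\mathbb R)$ that is Lipschitz for the uniform norms and whose values are nondecreasing functions. It is *causal* if $\Phi(w)_u$ depends only on $w|_{[0,u]}$.

> **Algorithm 1: Ratcheted Transport**
>
> **Input:** $\eta$, weights $\lambda^1,\dots,\lambda^m$, a control $\Phi$.
>
> 1. Replace $z=(\mu,\nu)$ by a finitely supported random task $\hat z$ of mean $z$ (Lemma 3, with parameter $N$). Take a rule $\pi$ for $\hat z$.
> 2. On day $t\le T$, set $\alpha_t=\Phi(W^N)_{(t-1)/N}+2\eta^{1/4}$ and ship $(1+\alpha_t/\sqrt N)^+\pi(c_t)$. Skip the day if this exceeds what is left of $N\hat z$.
> 3. Finish in the last $N-T$ days with the halving scheme of Lemma 4, taking $y=\eta^{-1/4}$.
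>
> **Result:** the shipments, divided by $N$ and averaged over the internal randomness.

The guarantee below is proved in Appendix A.4.

**Proposition 3 (From controls to plans).** Let $d\le3$. For each $\eta$ one can choose $\lambda^1,\dots,\lambda^m\in\Lambda$ with the following property. For every control $\Phi$, Algorithm 1 returns a plan in $\Gamma^N_{\mu,\nu}$, which is online if $\Phi$ is causal. With $\beta=\Phi(W)$, it satisfies
$$\limsup_{N\to\infty}\sqrt N\Big(\frac{N\,\mathbb E[\mathrm{peak}]}V-1\Big)\le\mathbb E\max\Big\{\beta_{1-\eta},\ \frac1\eta\Big(H(W_{1-\eta})-\int_0^{1-\eta}\beta_u\,du\Big)\Big\}+e(\eta).$$
The error $e(\eta)$ does not depend on $\Phi$ and tends to $0$ with $\eta$.

The upper bound of Theorem 1 is reached by using the control (2) and letting $\eta$ tend to zero slowly.

## 5 Applications

**A sharp prophet inequality.** If the price of each route varies by a bounded factor, we get a bound that does not depend on the marginals. The proof is in Appendix A.7.

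**Corollary 1.** Let $d\le3$ and $q\ge1$. Suppose that $c\le qc'$ pointwise for all $c,c'$ in the support of the law. Then
$$\limsup_{N\to\infty}\sqrt N\Big(\frac{\mathrm{On}_{N,0}}{\mathrm{Off}_N}-1\Big)\le\sqrt q-\frac1{\sqrt q}.$$
For every $q$, some instance attains equality.

**Transport in the wind.** The model of [1] has $c_w(x,y)=\|y-x\|-0.7\langle w,y-x\rangle$, with $w$ uniform in the unit disc. Let $\mu,\nu$ have disjoint supports in $[0,1]^2$. Blending $c_w$ smoothly with the constant $1$ near the diagonal puts the costs in $\mathcal C$ and does not change the problem. Case 3(b) of Proposition 1 applies, so the relative value of the forecast is exactly $(2\sigma+o(1))/\sqrt N$. Corollary 1 with $q=17/3$ gives $2\sigma<1.97$ for all such marginals.

For one stock and one store, $\lambda$ is proportional to $(1-0.7U)^{-1}$, where $U$ has the semicircle law on $[-1,1]$. With $s=\sqrt{0.51}$, the first two moments of $(1-0.7U)^{-1}$ are $\frac2{1+s}$ and $\frac2{s(1+s)}$. Hence $\sigma^2=\frac{1-s}{2s}$ and $2\sigma\approx0.895$.

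## References

[1] M. Scetbon, L. Meunier, J. Atif, M. Cuturi. Equitable and optimal transport with multiple agents. AISTATS, 2021. arXiv:2006.07260.

[2] M. Huang, S. Ma, L. Lai. On the convergence of projected alternating maximization for equitable and optimal transport. arXiv:2109.15030.

[3] I. Lau, S. Ma, C. A. Uribe. Decentralized and equitable optimal transport. arXiv:2403.04259.

[4] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.

[5] A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, 2021.

[6] R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*, 2025.

[7] S. R. Sinclair, G. Jain, S. Banerjee, C. L. Yu. Sequential fair allocation: achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308.

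[8] V. Manshadi, R. Niazadeh, S. Rodilitz. Fair dynamic rationing. arXiv:2102.01240.

[9] P. H. Dybvig. Dusenberry's ratcheting of consumption. *Review of Economic Studies*, 1995.

[10] J. Bather, H. Chernoff. Sequential decisions in the control of a spaceship. Fifth Berkeley Symposium, vol. 3, 1967.

[11] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

[12] S. Hundrieser, M. Klatt, A. Munk, T. Staudt. A unifying approach to distributional limits for empirical optimal transport. *Bernoulli*, 2024.

[13] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Supplementary material

## A Proofs

### A.1 Notations and preliminary lemmas

Unless stated otherwise, the positive constants $C,\kappa$ depend only on $a,A,d$ and may change from line to line.

Let $A_1=A^2/a$. Let $\mathcal P$ be the set of pairs $p=(f,g)$ with $\mathbb E\lambda_p\le1$ such that $f$ and $g$ are bounded by $A_1$, $A_1$-Lipschitz and $A_1$-semiconcave. This set is compact for the uniform norm.

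**Lemma 1 (Regular potentials).** Let $f,g$ be continuous on nonempty compact sets $S\subset\mathcal X$ and $S'\subset\mathcal Y$. Suppose that $\lambda(c):=\max_{S\times S'}(f\oplus g)^+/c$ has mean at most one. Then some $p=(\tilde f,\tilde g)\in\mathcal P$ satisfies $\lambda_p\le\lambda$, and $\tilde f\oplus\tilde g\ge f\oplus g$ on $S\times S'$.

*Proof.* We have $\lambda(c)\le(A/a)\lambda(c')$ for all $c,c'$, so $\lambda\le A/a$. The function $s=\inf_{c\in\mathcal C}\lambda(c)c$ therefore takes values in $[0,A_1]$ and is $A_1$-Lipschitz and $A_1$-semiconcave. It dominates $f\oplus g$ on $S\times S'$. Put
$$\tilde f(x)=\min_{y\in S'}\{s(x,y)-g(y)\},\qquad \tilde g(y)=\min_{x\in\mathcal X}\{s(x,y)-\tilde f(x)\}.$$
These functions inherit the regularity of $s$. They dominate $f$ on $S$ and $g$ on $S'$, and $\tilde f\oplus\tilde g\le s$. Adding opposite constants so that $\max\tilde f=0$ makes both bounded by $A_1$. ∎

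It follows that $G(z)=\max_{p\in\mathcal P}\langle p,z\rangle$. We use this formula for pairs of signed measures too, and set $\|z\|=\max_{p\in\mathcal P}|\langle p,z\rangle|$. Then $G(z+z')\le G(z)+\|z'\|$. Let $\mathcal P^*\subset\mathcal P$ be the set of maximizers for $(\mu,\nu)$.

**For the rest of this subsection, $d\le3$.** Bronshtein's theorem ([11], or [13, Corollary 2.7.10]) states that uniformly bounded, uniformly Lipschitz convex functions on a cube admit an $\varepsilon$-net of size $\exp(C\varepsilon^{-d/2})$ for the uniform norm. Hence $\mathcal P$ has an $\varepsilon$-net of size $\exp(C\varepsilon^{-3/2})$.

**Lemma 2 (Fluctuations).** Let $z_1,\dots,z_n$ be independent random tasks of mass at most $b$, and let $\zeta=n^{-1/2}\sum_i(z_i-\mathbb Ez_i)$. Then
$$\mathbb E\sup_{p,p'\in\mathcal P,\ \|p-p'\|_\infty\le\varepsilon}|\langle p-p',\zeta\rangle|\le Cb\,\varepsilon^{1/4},\qquad \mathbb P(\|\zeta\|>bu)\le Ce^{-\kappa u^2}.$$

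*Proof.* By Hoeffding's inequality, $\langle p-p',\zeta\rangle$ is sub-Gaussian with scale $Cb\|p-p'\|_\infty$. Dudley's entropy bound [13, Corollary 2.2.8] bounds the first expectation by $Cb\int_0^\varepsilon u^{-3/4}du$. Since $0\in\mathcal P$, it also gives $\mathbb E\|\zeta\|\le Cb$. McDiarmid's inequality gives the tail. ∎

**Lemma 3 (Resampling).** Let $z$ be a task, $k\ge1$ and $n=\lceil k^{19/20}\rceil$. There is a finitely supported random task $\hat z$ with $|\hat z|=|z|$ and $\mathbb E\hat z=z$, all of whose atoms have mass at least $|z|/n$, such that
$$\mathbb E\|\hat z-z\|\le C|z|k^{-0.52},\qquad \mathbb P\big(\|\hat z-z\|>|z|u/\sqrt k\big)\le Ce^{-\kappa u^2}.$$
Moreover, if $\pi$ is a rule for $\hat z$, $\ell\ge k/4$ and $0<\delta<1$, then
$$\mathbb P\Big(\sum_{t\le\ell}\bar\pi(c_t)\not\le(1+\delta)\ell\hat z\ \Big|\ \hat z\Big)\le2n\exp(-\kappa\delta^2k^{1/20}). \tag{3}$$

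*Proof.* We use stratified sampling. Assume $|z|=1$, and divide the cube into $\lceil n^{1/5}\rceil^d\le Cn^{3/5}$ equal cells. For each marginal, take from every cell as many pieces of mass $1/n$ as possible. What remains splits into at most $Cn^{3/5}$ further pieces of mass $1/n$. The diameters $d_i$ of all the pieces satisfy $\sum d_i^2\le Cn^{3/5}$. Replace each piece by an atom of mass $1/n$ drawn from it, independently.

Changing the $i$-th atom changes $\langle p,\hat z\rangle$ and $\|\hat z-z\|$ by at most $A_1d_i/n$. Both are thus sub-Gaussian around their means, with scale $Cn^{-7/10}$. A maximal inequality on an $n^{-1/5}$-net of $\mathcal P$, together with Lemma 2, gives
$$\mathbb E\|\hat z-z\|\le Cn^{-7/10}n^{3/20}+Cn^{-1/2}n^{-1/20}\le Ck^{-0.52}.$$
The tail bound follows, since $n^{-7/10}\le k^{-1/2}$.

Finally, $\pi(c)$ has mass at most $A/a$, and its marginal has mean mass at least $1/n$ at each atom. The multiplicative Chernoff bound and a union bound over the at most $2n$ atoms give (3). ∎

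**Averaging principle.** Our strategies sometimes replace the remaining task by a resampled one, using fresh randomness independent of all the costs. Each replacement has conditional mean zero given the whole sequence of costs. Hence the conditional expectations of the shipments, given the costs, complete the original task exactly. They are online if the shipments are. By Jensen's inequality, their expected peak is no larger. It therefore suffices to analyze such randomized strategies. Rules and pieces are chosen measurably in the task, by standard measurable selection.

### A.2 Proof of Proposition 1

*Part 1.* The pair $(a,0)$ is feasible, and every feasible pair has $f\oplus g\le A\,\mathbb E\lambda_p\le A$. This gives the bounds on $G$, and Lemma 1 gives attainment. An optimal $p$ has $\mathbb E\lambda_p=1$, since otherwise it could be scaled up. Lemma 1 then shows that $\Lambda=\{\lambda_p:p\in\mathcal P^*\}$, which is compact.

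*Part 2.* Let $z\ne0$ have finite supports $S,S'$. Let $\mathcal K$ be the set of all $\mathbb E\bar\pi(c)$, where $\pi(c)\ge0$ is supported on $S\times S'$ and $\int c\,d\pi(c)\le1$. This set is convex, and it is compact by weak-$*$ compactness in $L^\infty$. Its support function at $(f,g)$ is $\mathbb E\lambda$, with $\lambda$ as in Lemma 1.

If $z/G(z)\notin\mathcal K$, separation gives $\langle(f,g),z\rangle>G(z)\,\mathbb E\lambda$. Then $f\oplus g$ is positive somewhere, so we can normalize $\mathbb E\lambda=1$. Lemma 1 gives $p\in\mathcal P$ with $\langle p,z\rangle>G(z)$, a contradiction.

*Part 3(a).* The value $V$ is a convex function of the weights of $\mu,\nu$, and optimal pairs are subgradients. Almost every weight vector is a point of differentiability in the relative interior. At such a point $f$ and $g$ are determined on the supports up to constants, and $\langle p,(\mu,\nu)\rangle=V$ then determines $f\oplus g$ there.

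The corresponding $\lambda$ of Lemma 1 satisfies $\lambda\le\lambda_p$. It has mean one, since otherwise scaling and Lemma 1 would improve on $V$. Thus $\lambda_p=\lambda$ almost surely, for every optimal $p$.

*Part 3(b).* Let $p,p'$ be optimal. Their midpoint $p''$ is optimal too, and $\lambda_{p''}\le(\lambda_p+\lambda_{p'})/2$. Both sides have mean one. By continuity, equality holds at $c_w$ for every $w$ in the support. Hence a point $(x,y)$ attaining $\lambda_{p''}(c_w)$ attains both $\lambda_p(c_w)$ and $\lambda_{p'}(c_w)$, which are positive.

On a segment in the support, $\log\lambda_p(c_w)$ and $\log\lambda_{p'}(c_w)$ are Lipschitz. Take an interior point $w_0$ where both are differentiable, and a common maximizer $(x,y)$ at $w_0$. After adding $\log c_w(x,y)$, both functions are minimal at $w_0$, so their derivatives agree there. Therefore $\lambda_p/\lambda_{p'}$ is constant on the support. The constant is one because the means are equal. ∎

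### A.3 Proof of Proposition 2

For $\tau>0$ define
$$v(\tau,x)=\begin{cases}\tau^{-1/2}\exp\big(\tfrac12-\tfrac{x^2}{2\tau}\big),&x\ge\sqrt\tau,\\[2pt](2\sqrt\tau-x)/\tau,&x\le\sqrt\tau.\end{cases}$$
At $x=\sqrt\tau$ both formulas give $v=\tau^{-1/2}$, $v_x=-1/\tau$ and $v_{xx}=v_\tau=0$. Direct differentiation shows that
$$v>0,\qquad -\frac1\tau\le v_x\le0,\qquad v_{xx}\ge0,\qquad v_\tau\le\tfrac12v_{xx}, \tag{4}$$
and that the last inequality is an equality for $x\ge\sqrt\tau$. By convexity, $v(\tau,x)\ge(2\sqrt\tau-x)/\tau$ everywhere.

The identity in the proposition holds at $u=0$, and both of its sides have differential $(1-u)\,d\beta_u$.

For the bound, the case $\sigma=0$ is trivial, so we scale to $\sigma=1$. Then $H(W_1)$ is a $1$-Lipschitz function of a standard Brownian motion at time one. Its heat extension is also $1$-Lipschitz, so $d\langle M\rangle_u\le du$.

The process $X=K-M$ satisfies $X_u\ge\sqrt{1-u}$, and $K$ increases only when equality holds. Hence $v_x(1-u,X_u)\,dK_u=-d\beta_u$. Itô's formula gives
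$$d\big(\beta_u+v(1-u,X_u)\big)=-v_x\,dM_u+\tfrac12v_{xx}\,(d\langle M\rangle_u-du).$$
The last term is nonpositive, and $v_x$ is bounded away from $u=1$. Taking expectations,
$$\mathbb E\beta_u\le\beta_0+v(1,1)=\mathbb EH(W_1)+2.\qquad∎$$

### A.4 Proof of Proposition 3

We first show that any task can be completed exactly, without a logarithmic loss.

**Lemma 4 (Halving scheme).** Let $d\le3$ and fix $y\ge1$. Every task $R$ can be completed in $k$ days by a randomized online strategy with
$$\mathbb E\Big(\mathrm{peak}-\Big(1+\frac y{\sqrt k}\Big)\frac{G(R)}k\Big)^+\le\frac{G(R)}k\cdot\frac{Ce^{-\kappa y^2}+o(1)}{\sqrt k}.$$
Here $o(1)\to0$ as $k\to\infty$, uniformly in $R$.

*Proof.* Let $k$ be large, and set
$$k_j=\lfloor k/2^j\rfloor,\qquad \ell_j=k_j-k_{j+1},\qquad \varepsilon_j=\min\{\tfrac12,\ (\tfrac32)^jy/\sqrt k\}.$$
Let $J_0$ be the first index with $\varepsilon_j=\frac12$. Let $J_1$ be the least integer with $(11/12)^{J_1}\le a/A$, and let $J=J_0+J_1$. Since $(3/2)^{J_0}\le\sqrt k/y$, we have $2^{J_0}\le k^{0.86}$. For $j\le J$ it follows that
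$$k_j\ge k^{1/10},\qquad y_j:=\varepsilon_j\sqrt{k_j}\ge\kappa(9/8)^{j/2}y. \tag{5}$$

*The strategy.* Stage $j$ starts with $k_j$ days left. Resample the remaining task with parameter $k_j$ and call the result $R_j$. Put $g_j=G(R_j)/k_j$ and $B_j=(1+\varepsilon_j)g_j$.

If $j<J$, take a rule $\pi_j$ for $R_j$. Ship $(1+\varepsilon_j)\pi_j(c_t)/k_j$ on each of the next $\ell_j$ days, skipping any shipment that exceeds what is left. Each of these days costs at most $B_j$.

In stage $J$, divide any coupling of $R_J$ equally among the remaining days. Each of these days costs at most $(A/a)B_J$.

*One stage.* Let $j<J$. The planned fraction of $R_j$ is $\theta=(1+\varepsilon_j)\ell_j/k_j\le4/5$. By (3) and (5), a skip has conditional probability at most $C\exp(-\kappa k^{1/200})$.

Without a skip, $R_{j+1}$ equals $(1-\theta)R_j$ plus a centered sum and a resampling error. We have $(1-\theta)k_j\le(1-\varepsilon_j)k_{j+1}$ and $|R_j|\le k_jg_j/a$. Lemmas 2 and 3 therefore give
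$$g_{j+1}\le g_j\big(1-\varepsilon_j+\xi_j/\sqrt{k_j}\big),$$
where $\xi_j\ge0$ has tail $Ce^{-\kappa u^2}$ conditionally on the history up to $R_j$. With a skip, we still have $g_{j+1}\le Cg_j$.

Now $\varepsilon_{j+1}\le\frac32\varepsilon_j$, and $(1+\frac32\varepsilon)(1-\varepsilon)/(1+\varepsilon)\le1-\varepsilon/3$ for $\varepsilon\le\frac12$. In both cases we obtain
$$B_{j+1}\le B_j(1-\varepsilon_j/6)(1+\delta_j),\qquad \delta_j:=\frac{(3\xi_j-y_j/3)^+}{\sqrt{k_j}}+C\,\mathbf 1_{\rm skip}.$$

*All stages.* The $J_1$ factors $1-\varepsilon_j/6=11/12$ compensate for the factor $A/a$ of the last stage. So the peak is at most $B_0\prod_{j<J}(1+\delta_j)$. The conditional mean of $\delta_j$ is at most
$$Ck_j^{-1/2}e^{-\kappa y_j^2}+C\exp(-\kappa k^{1/200}).$$
By (5), these deterministic bounds sum to at most $(Ce^{-\kappa y^2}+o(1))/\sqrt k$. Successive conditioning gives
$$\mathbb E(\mathrm{peak}-B_0)^+\le\mathbb EB_0\cdot\frac{Ce^{-\kappa y^2}+o(1)}{\sqrt k}.$$
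Finally, Lemma 3 gives $\mathbb E|B_0-(1+y/\sqrt k)G(R)/k|\le Ck^{-0.52}G(R)/k$. ∎

*Proof of Proposition 3.* Let $p^1,\dots,p^m\in\mathcal P^*$ be a $\rho$-net of $\mathcal P^*$, with $\rho$ chosen below in terms of $\eta$. Put $\lambda^i=\lambda_{p^i}$. Feasibility and the online property follow from the averaging principle, so it remains to bound the peak.

We work before the division by $N$, and $O(\cdot)$ may depend on $\eta$ and $\Phi$. Write
$$k=N-T,\quad \Delta=\|\hat z-z\|,\quad Z_t=\hat z-\bar\pi(c_t),\quad \zeta=\frac1{\sqrt N}\sum_{t\le T}Z_t,\quad I=\frac1N\sum_{t\le T}\alpha_t .$$

*Step 1: a good event.* Let $\mathcal G$ be the event on which
$$\sup|W^N|\le N^{1/8},\qquad \max_{t\le T}\Big\|\sum_{s\le t}Z_s\Big\|\le N^{5/8},\qquad \sum_{t\le T}\bar\pi(c_t)\le(1-\tfrac\eta2)N\hat z .$$
By Hoeffding's inequality, Lemma 2 and (3), $\mathbb P(\mathcal G^c)$ decays faster than any power of $N$.

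We always have $|\alpha_t|=O(1+\sup|W^N|)=O(\sqrt N)$. Also, the task $R$ left after day $T$ always satisfies $G(R)/k\le A/\eta$. The expected peak, given the first $T$ days, is therefore $O(1)$, and we may neglect $\mathcal G^c$.

*Step 2: the remaining task.* On $\mathcal G$ we have $|\alpha_t|=O(N^{1/8})$, so no day is skipped when $N$ is large. With $k'=k-\sqrt NI\sim\eta N$,
$$R=k'\hat z+\sqrt N\zeta+N^{-1/2}\sum_{t\le T}\alpha_tZ_t .$$
Since $\alpha_t$ is monotone, summation by parts bounds the norm of the last term by $O(N^{1/4})$. Hence
$$G(R)\le\max_{p\in\mathcal P}\big\{k'\langle p,z\rangle+\sqrt N\langle p,\zeta\rangle\big\}+N\Delta+O(N^{1/4}).$$
A maximizer satisfies $\langle p,z\rangle\ge V-2\sqrt N\|\zeta\|/k'\ge V-O(N^{-3/8})$. By compactness of $\mathcal P$, it lies within $2\rho$ of some $p^i$ once $N$ exceeds a deterministic threshold. Therefore, on $\mathcal G$,
$$\frac{G(R)}k\le V\Big(1+\frac r{\sqrt N}\Big),\qquad r:=\frac Nk\big(H(W^N_{1-\eta})-I+D\big), \tag{6}$$
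where
$$VD:=\sup_{\|p-p'\|_\infty\le2\rho}|\langle p-p',\zeta\rangle|+\sum_i\big|\langle p^i,\zeta\rangle-VW^{N,i}_{1-\eta}\big|+\sqrt N\Delta+O(N^{-1/4}).$$

*Step 3: the error $D$.* The first term has mean at most $C\rho^{1/4}$ by Lemma 2, and $\sqrt N\,\mathbb E\Delta\to0$ by Lemma 3.

For the second term, consider $(V+\Delta)\lambda^i(c)-\langle p^i,\bar\pi(c)\rangle$. This variable is bounded. It is nonnegative by (1), because $G(\hat z)\le V+\Delta$. Its mean given $\hat z$ is $V+\Delta-\langle p^i,\hat z\rangle\le2\Delta$. So $V\lambda^i(c)-\langle p^i,\bar\pi(c)\rangle$ has conditional variance at most $C\Delta$.

Given $\hat z$, the difference $\langle p^i,\zeta\rangle-VW^{N,i}_{1-\eta}$ is $N^{-1/2}$ times a centered sum of $T$ independent copies of this last variable. It therefore tends to zero in $L^2$. We can thus choose $\rho$, independently of $\Phi$, so that $\limsup\mathbb ED\le\eta^2$.

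*Step 4: the limit.* On $\mathcal G$, each of the first $T$ days costs at most $(1+\alpha_T/\sqrt N)(V+\Delta)$. For the other days, apply Lemma 4 conditionally on $R$, and use (6) together with $y\sqrt{N/k}\le\eta^{-3/4}$. This gives
$$\sqrt N\Big(\frac{\mathbb E[\mathrm{peak}]}V-1\Big)\le\mathbb E\max\{\alpha_T,\ r+\eta^{-3/4}\}+C\eta^{-3/2}e^{-\kappa/\sqrt\eta}+o(1).$$
By monotonicity, $\alpha_T\le\Phi(W^N)_{1-\eta}+2\eta^{1/4}$ and
$$I\ge\int_0^{1-\eta}\Phi(W^N)_u\,du+\eta^{1/4}-O\Big(\frac{1+\sup|W^N|}N\Big).$$
Since $N/k\to1/\eta$, the term $\eta^{1/4}$ cancels $\eta^{-3/4}$ in the limit. By Donsker's theorem $W^N$ converges in law to $W$. By Doob's inequality $\sup|W^N|$ is bounded in $L^2$, so expectations of Lipschitz functionals converge. The proposition follows with
$$e(\eta)=2\eta^{1/4}+\eta+C\eta^{-3/2}e^{-\kappa/\sqrt\eta}.\qquad∎$$

### A.5 Proof of Theorem 1

For a number $x$, write $[x]_N=\sqrt N(Nx/V-1)$. For any plan, let $b_t=N\max_{s\le t}\int c_s\,d\gamma_s$. Summing (1) over the days gives
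$$NV\le\sum_{t\le N}b_t\lambda(c_t)\qquad(\lambda\in\Lambda). \tag{7}$$
Using $b_t\le b_N$ and $1/x\ge2-x$, we deduce
$$\sqrt N(b_N/V-1)\ge N^{-1/2}\sum_{t\le N}(1-\lambda(c_t)). \tag{8}$$
In particular, $N\,\mathrm{Off}_N\ge V$.

**Upper bound on the gap.** Fix $\eta$ and take the weights of Proposition 3. By (8), the central limit theorem and boundedness in $L^2$,
$$\liminf[\mathrm{Off}_N]_N\ge\mathbb EH(W_1).$$

Formula (2) defines a causal control. Indeed $M_u=\varphi(u,W_u)$, where $\varphi(u,w)=\mathbb EH(w+W_{1-u})$ is continuous and $1$-Lipschitz in $w$, and
$$\beta_u=\frac{K_u}{1-u}-\int_0^u\frac{K_s}{(1-s)^2}\,ds.$$
By Jensen's inequality and Proposition 2,
$$H(W_{1-\eta})\le M_{1-\eta}\le\int_0^{1-\eta}\beta_u\,du+\eta\beta_{1-\eta}.$$
So the maximum in Proposition 3 equals $\beta_{1-\eta}$, and
$$\limsup[\mathrm{On}_{N,0}]_N\le\mathbb EH(W_1)+2\sigma+e(\eta).$$
Subtracting the two bounds and letting $\eta\to0$ proves the first claim.

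**The clairvoyant value.** Let $\Lambda=\{\lambda\}$. All coordinates of $W$ then coincide, so $\mathbb EH(W_u)=0$ for all $u$. Apply Proposition 3 to the non-causal control $\Phi(w)_u\equiv H(w_{1-\eta})$. Both entries of the maximum equal $H(W_{1-\eta})$, so $\limsup[\mathrm{Off}_N]_N\le e(\eta)$. Therefore $[\mathrm{Off}_N]_N\to0$ and $\limsup[\mathrm{On}_{N,h}]_N\le2\sigma$.

**Lower bound with a forecast.** It remains to show that $\liminf[\mathrm{On}_{N,h}]_N\ge2\sigma$. By (8) we may assume $\sigma>0$. Consider any sequence of plans with forecast $h=o(N)$, and put
$$S_t=\frac1{\sigma\sqrt N}\sum_{s\le t}(1-\lambda(c_s)),\qquad x_t=\frac{\sqrt N}\sigma\Big(\frac{b_t}V-1\Big).$$
We must show that $\liminf\mathbb Ex_N\ge2$, and we may restrict to a subsequence on which $\mathbb Ex_N$ is bounded.

Fix $L>0$, and set $\alpha_t=\max(x_t,-L)$ and $\alpha_0=-L$. This sequence is nondecreasing. By (8), $x_N\ge S_N$, so
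$$\mathbb E\alpha_N\le\mathbb Ex_N+\mathbb E(-L-S_N)^+\le\mathbb Ex_N+1/L. \tag{9}$$
Inserting $b_t\le V(1+\sigma\alpha_t/\sqrt N)$ in (7) and summing by parts gives
$$S_N-\frac1N\sum_{t\le N}\alpha_t\le-\frac\sigma{\sqrt N}\sum_{t\le N}\alpha_t(S_t-S_{t-1})\le\frac\sigma{\sqrt N}(2|\alpha_N|+L)\max_{t\le N}|S_t|. \tag{10}$$
The right side tends to zero in probability.

Fix $\varepsilon,\delta\in(0,1)$ and define
$$K_t=\frac1N\sum_{s=1}^t\alpha_s+\Big(1-\frac tN\Big)\alpha_t,\qquad X_t=K_t-S_{t+h}+\varepsilon,\qquad \tau_t=1-\frac tN+\delta.$$
For $N\ge1/\delta$,
$$0\le K_t-K_{t-1}=\Big(1-\frac{t-1}N\Big)(\alpha_t-\alpha_{t-1})\le\tau_t(\alpha_t-\alpha_{t-1}).$$
Let $U_t=S_{t+h}-S_{t+h-1}$, and let $v$ be the function of Appendix A.3. Since $|v_x|\le1/\tau$,
$$\alpha_t+v(\tau_t,X_t)\ge\alpha_{t-1}+v(\tau_t,X_{t-1}-U_t).$$

The variable $U_t$ is independent of $X_{t-1}$. It is centered, has variance $1/N$, and is $O(N^{-1/2})$. For $\tau\in[\delta,2]$, the function $v_{xx}$ is uniformly Lipschitz in $x$, and $v_\tau$ is $O(1+x^-)$-Lipschitz in $\tau$. Taylor's formula and (4) give
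$$\mathbb Ev(\tau_t,x-U_t)\ge v(\tau_{t-1},x)-O(N^{-3/2})-O\big((1+x^-)N^{-2}\big).$$
Moreover $X_t^-\le L+|S_{t+h}|$ has bounded mean. Summing over $t$ and using the linear lower bound on $v$, we obtain
$$\mathbb E\alpha_N+\mathbb Ev(\delta,X_N)\ge-L+\mathbb Ev(1+\delta,X_0)-o(1)\ge-L+\frac{2\sqrt{1+\delta}+L-\varepsilon}{1+\delta}-o(1).$$

By (10) and $h=o(N)$, $(X_N-\varepsilon)^-$ tends to zero in probability. It is at most $L+|S_{N+h}|$, which is bounded in $L^2$, so it tends to zero in mean. By (4), $\mathbb Ev(\delta,X_N)\le v(\delta,\varepsilon)+o(1)$.

Let $N\to\infty$, then $\delta\to0$. Since $v(\delta,\varepsilon)\to0$, we get $\liminf\mathbb E\alpha_N\ge2-\varepsilon$. Letting $\varepsilon\to0$, and then $L\to\infty$ in (9), completes the proof. ∎

### A.6 Proof of Theorem 2

**The instance.** For each $j\ge3$, choose $\lfloor2^{jd}/j^2\rfloor$ dyadic cubes of side $2^{-j}$, so that all the chosen cubes have disjoint interiors. This can be done greedily, because their total volume is less than $\frac12$.

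Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $0\le\psi\le\psi(0)=1$. For a chosen cube $Q$ with center $x_Q$, side $r_Q$ and volume $|Q|$, and for $\theta\in\{1,2\}$, give probability $|Q|$ to the cost
$$c_{Q,\theta}(x,y)=1-\frac{\theta r_Q^2}4\,\psi\Big(\frac{x-x_Q}{r_Q}\Big).$$
Give the remaining probability to $c\equiv1$. These costs take values in $[\frac12,1]$ and are bounded in $C^2$. Let $\mu$ have mass $|Q|/2$ at each $x_Q$ and its remaining mass at $0$. Let $\nu=\delta_0$.

For large $N$, choose $r=2^{-j}$ with $2^{-d}<Nr^d\le1$, and call the cubes of side $r$ *critical*. Put $\theta_{t,Q}=\theta$ if $c_t=c_{Q,\theta}$, and $\theta_{t,Q}=0$ otherwise. Consider an online plan with peak $B$, which is necessarily at least $\frac1{2N}$. Let $u_{t,Q}$ be the mass it takes from $x_Q$ on day $t$. The discounts it misses on critical cubes amount to
$$D=\frac{r^2}4\sum_{Q\text{ critical}}\ \sum_{t\le N}\Big(\max_{s\le N}\theta_{s,Q}-\theta_{t,Q}\Big)u_{t,Q}\le1.$$

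**Missed discounts raise the peak.** We claim that $\mathrm{EOT}\le B':=B-\frac D{2N}$.

Assign each critical atom entirely to a day with the largest $\theta_{t,Q}$. The total cost becomes at most $NB-D$. Call a shipment *discounted* if $\theta_{t,Q}>0$. The discounted shipment of each day costs at most $B$, because it is either unchanged or has mass at most $r^d/2\le\frac1{2N}$. All other mass costs $1$ per unit, and we put it in a pool.

Move just enough discounted mass into the pool to bring every day down to cost at most $B'$. This removes a total cost $x\le D/2$ and adds mass at most $2x$ to the pool. The remaining discounted cost plus the mass of the pool is then at most $NB-D/2=NB'$. Since all costs are at most $1$, the pool can be distributed so that no day exceeds $B'$. This proves the claim.

**Online plans miss discounts.** Fix a critical cube $Q$. With probability at least $\kappa$, the first day $t$ with $\theta_{t,Q}>0$ satisfies $t\le N/2$ and $\theta_{t,Q}=1$. Condition on $c_1,\dots,c_t$, which determine $u_{t,Q}$. Each of the following disjoint events has conditional probability at least $\kappa$.

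- No later day discounts $Q$. The inner sum for $Q$ in $D$ then equals $r^d/2-u_{t,Q}$.
- Some later day has $\theta_{s,Q}=2$. The inner sum is then at least $u_{t,Q}$.

So the inner sum has mean at least $\kappa r^d$. Summing over the critical cubes,
$$\mathbb ED\ge\frac{\kappa r^2}{j^2}\ge\frac{\kappa}{N^{2/d}\log^2N}.$$
We conclude from $\mathbb EB-\mathrm{Off}_N\ge\mathbb ED/(2N)$ and $\mathrm{Off}_N\le1/N$. ∎

### A.7 Proof of Corollary 1

The hypothesis implies that each $\lambda\in\Lambda$ almost surely takes values in some interval $[\ell,q\ell]$. Since its mean is one,
$$\operatorname{Var}\lambda\le(q\ell-1)(1-\ell)\le\frac{(q-1)^2}{4q}.$$
Theorem 1 then gives the inequality.

For equality, take Dirac marginals. Let $c\equiv1$ with probability $\frac1{q+1}$ and $c\equiv q$ otherwise. The weight $\lambda=c^{-1}/\mathbb Ec^{-1}$ is unique. It takes the values $\frac{q+1}2$ and $\frac{q+1}{2q}$, so its variance is $\frac{(q-1)^2}{4q}$, and the equality case of Theorem 1 applies. ∎
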